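\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}(\mu,\nu)}

\title[Optimal Martingale Transports for Asian Options]{A Short Proof of the Structure of Optimal Martingale Transports for Asian Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of Stebegg's description of the maximising and the minimising martingale transport for the cost function $|x+y|$. One explicit perturbation yields a rule from which both layouts can be read off. Neither duality nor the variational lemma is used, and the assumption of a finite third moment is removed. We also show that the monotonicity originally asserted for the upper graph of the maximiser is false in general, and we prove its corrected form.
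\end{abstract}

\maketitle

\section{Introduction}

The payoff of an Asian option depends on the stock price at several dates, while quoted call prices only reveal the law of the stock at each date separately. Many models fit the same quotes, and they can disagree about the value of the option. It is therefore natural to ask for the largest and the smallest value, and for the models which produce them.

This point of view goes back to Hobson's work on the lookback option \cite{Ho98}. Beiglb\"ock, Henry-Labord\`ere and Penkner \cite{BeHLPe13} and Galichon, Henry-Labord\`ere and Touzi \cite{GaHLTo14} turned it into a transport problem with a martingale constraint. For an Asian call with two averaging dates, Stebegg \cite[Theorem 4.2]{St14} found that there is a maximiser which lives on two graphs, and a minimiser which lives on two graphs and the line $y=-x$.

This article gives a short proof of that theorem. Apart from basic measure theory, it uses only that the set of martingale transports is non-empty and compact. The statement in \cite{St14} needs two corrections. The upper graph of the maximiser is not always non-increasing, and a monotone upper graph may have to be infinite on a null set. We give a counterexample for each point and prove the theorem with these two changes, assuming first moments instead of third moments.

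We begin by fixing the pricing problem. After that we review the earlier proof and say what we take from it. The last section states the theorem, derives a rule common to both optimisers, and applies it first to the minimiser and then to the maximiser.

\section{The Model-Independent Problem for Two Dates}

Call prices for all strikes determine the laws $\mu$ and $\nu$ of the forward price at two dates \cite{BrLi78}. We assume that these probability measures are in \emph{convex order}, written $\mu\preceq\nu$: they have finite first moments, and $\int\phi\,d\mu\le\int\phi\,d\nu$ for every convex $\phi:\R\to\R$.

\begin{definition}[Martingale Transport]
We write $\M$ for the set of probability measures $\pi$ on $\R^2$ which have marginals $\mu$ and $\nu$ and satisfy $\int h(x)(y-x)\,d\pi(x,y)=0$ for all bounded Borel functions $h$.
\end{definition}

For $\mu\preceq\nu$ the set $\M$ is non-empty \cite{St65} and weakly compact \cite[Proposition 2.4]{BeHLPe13}. If $c$ is continuous and of at most linear growth, the fixed marginals make it uniformly integrable, so $\pi\mapsto\int c\,d\pi$ is continuous on $\M$.

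We disintegrate $\pi\in\M$ as $\mu(dx)\pi_x(dy)$. Setting $\pi_x=\delta_x$ on a null set, we may assume that every $\pi_x$ has mean $x$.

The payoff of the Asian call with strike $K$ is
\[
\left(\tfrac{x+y}{2}-K\right)_+=\tfrac14\,|(x-K)+(y-K)|+\tfrac14\,(x+y-2K).
\]
The integral of the last term is fixed by the marginals. After a translation we are thus left with the cost function $|x+y|$.

\section{A Short Overview of Earlier Proofs}

Optimisers which live on two or three graphs were found for the cost $|x-y|$ by Hobson and Neuberger \cite{HoNe12}, Hobson and Klimmek \cite{HoKl15} and Beiglb\"ock and Juillet \cite{BeJu16}. The last paper introduced the standard tool for such results, the variational lemma \cite[Lemma 1.11]{BeJu16}. It provides a set of full measure on which no finite rearrangement of mass improves the cost. The proof uses a duality theorem of Kellerer, which rests on Choquet's capacitability theorem; a longer constructive proof is given in an appendix. Zaev \cite{Za15} deduces the lemma from duality for martingale transport instead, see also \cite{BeHLTo17}.

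Stebegg's proof needs a version of this lemma for two successive optimisations \cite[Lemma 4.7]{St14}, for which he refers to \cite{BeGr14,BeJu16}. It also needs a lemma from \cite{BeJu16} on accumulation points of uncountable families of fibres. Four corollaries then list forbidden configurations, and the argument ends with three cases for the minimiser and four for the maximiser.

We know of no other proof. The later papers \cite{CoKa17,HeSt19} treat Asian options in continuous time. De March \cite{DM18} shows, under an absolute continuity assumption, that $\supp\pi_x$ lies in the set where $\partial_xc(x,\cdot)$ agrees with an affine function. For our cost such a set can be a half-line.

From \cite{BeJu16,St14} we keep the exchange of one point against two, together with the tent function $f$ which measures its effect. Breaking ties by a second cost is taken from \cite{St14}, although our second cost is of the Spence--Mirrlees type studied in \cite{BeJu16,HLTo16}. The perturbation in Lemma \ref{exlem} is modelled on the classical proof of cyclical monotonicity \cite{GaMc96}, and the second half of the proof of Lemma \ref{rulelem} is a measure-theoretic relative of the accumulation lemma.

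The simplification comes from two observations. First, it suffices to rule out improving exchanges between \emph{independently sampled} points, and this takes a single formula. Second, the effect of an exchange on the two costs is strictly unimodal in the lexicographic order, so one rule replaces the list of configurations.

\section{Optimal Models for Discrete Time Options}

Let $\R^+=[0,\infty)$. By a \emph{minimiser} or \emph{maximiser} we mean an element of $\M$ which minimises or maximises $\int|x+y|\,d\pi$. We write
\[
I:=(\inf\supp\mu,\ \sup\supp\mu).
\]
If $\mu$ is continuous, that is, has no atoms, then $\mu(I)=1$.

\begin{theorem}\label{mainthm}
Let $\mu\preceq\nu$, where $\mu$ is continuous and $\supp\mu\subseteq\R^+$.
\begin{enumerate}[(i)]
\item There is a minimiser which is concentrated on the graphs of $-\mathrm{Id}$ and of two Borel functions $\underline T_u:\R^+\to[0,\infty]$ and $\underline T_l:\R^+\to\R$. The function $\underline T_u$ is non-decreasing, and finite on $I$.
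\item There is a maximiser which is concentrated on the graphs of two Borel functions $\bar T_u:\R^+\to\R^+$ and $\bar T_l:\R^+\to\R$ with $\bar T_l\le\mathrm{Id}\le\bar T_u$. For all $x<t$ in a Borel set of full $\mu$-measure,
\begin{equation}\label{mono}
\bar T_u(t)\le\bar T_u(x)\qquad\text{or}\qquad\bar T_u(x)\le\bar T_l(t).
\end{equation}
If $\nu(I)=0$, then $\bar T_u$ agrees $\mu$-a.e.\ with a non-increasing function $\R^+\to[0,\infty]$ which is finite on $I$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{maincor}
Let $\mu\preceq\nu$, where $\mu$ is continuous and has arbitrary support. Then there are a minimiser and a maximiser which have the above layout on $\{x>0\}$, and its image under $(x,y)\mapsto(-x,-y)$ on $\{x<0\}$.
\end{corollary}

By \eqref{mono}, the function $\bar T_u$ can increase between two points only if their intervals $[\bar T_l,\bar T_u]$ do not overlap. In particular, up to a null set, it is non-increasing on $\{\bar T_l\le0\}$. This set contains every $x$ from which mass is sent to both sides of the kink $-x$.

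In \cite[Theorem 4.2]{St14} the function $\bar T_u$ is asserted to be non-increasing without restriction. The argument given there excludes $\bar T_l(t)<\bar T_u(x)<\bar T_u(t)$, which amounts to \eqref{mono}, and overlooks the second alternative. That alternative cannot be dropped.

\begin{example}\label{counter}
Let $\mu$ be uniform on $[1,2]\cup[3,4]$ and $\nu$ uniform on $\{1,2,3,4\}$. Splitting each $x$ between the two neighbouring integers defines an element of $\M$. There is no other. Indeed, $|z-\frac52|$ has integral $1$ under both marginals, so by the equality case of Jensen's inequality almost no $\pi_x$ charges both sides of $\frac52$.

If the graphs of two functions carry this transport, then both functions take values in $\{1,2\}$ a.e.\ on $(1,2)$ and in $\{3,4\}$ a.e.\ on $(3,4)$. Neither of them is non-increasing.
\end{example}

The other correction is minor. In \cite{St14} the monotone functions are real-valued on all of $\R^+$, but the value $\infty$ has to be allowed outside $I$.

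\begin{example}
Let $\mu$ be uniform on $(0,1)$, and obtain $\nu$ by splitting each $x$, with mean $x$, between $-2$ and $2/x$. For any $\pi\in\M$, almost every $\pi_x$ charges $-2$, which must then be the value of the lower function. All remaining mass lies on the upper graph. The upper function is therefore unbounded on $(0,1)$, so it cannot be monotone and finite on $[0,1]$.
\end{example}

\subsection{A Geometric Rule for Both Optimisers}

Let $\mu$ and $\nu$ be as in Theorem \ref{mainthm}. We order $\R^2$ lexicographically, so that $v>w$ means $v_1>w_1$, or $v_1=w_1$ and $v_2>w_2$. Consider the vector-valued cost
\[
C(x,y):=\left(|x+y|,\ e^{-|x|}\sqrt{1+y^2}\right).
\]
Put $\varepsilon=-1$ for the minimisation problem and $\varepsilon=1$ for the maximisation problem. The set $\{\varepsilon\int C\,d\pi:\pi\in\M\}\subseteq\R^2$ is non-empty and compact, so it has a largest element. From now on $\pi$ is a transport which attains it. In particular $\pi$ is a minimiser if $\varepsilon=-1$ and a maximiser if $\varepsilon=1$.

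For $a<y<b$ write $y=(1-\lambda)a+\lambda b$ and set
\[
\sigma:=(1-\lambda)\delta_a+\lambda\delta_b-\delta_y,\qquad G(s):=\int C(s,z)\,\sigma(dz).
\]
Both depend on $(a,y,b)$. The signed measure $\sigma$ has mass zero and first moment zero. If $x$ sends mass to $y$ while $t$ sends mass to $a$ and $b$, the two points can swap these destinations, and the cost changes by $G(x)-G(t)$. The first lemma says that such a swap almost never helps.

\begin{lemma}\label{exlem}
The Borel set
\[
B:=\{(x,y,t,a,b):a<y<b,\ \varepsilon G(x)>\varepsilon G(t)\}
\]
is null for the probability measure $\rho:=\pi(dx,dy)\,\mu(dt)\,\pi_t(da)\,\pi_t(db)$.
\end{lemma}

\begin{proof}
We perform all these swaps at once and define
\[
\pi':=\pi+\frac13\int_B\gamma\,d\rho,\qquad\text{where }\gamma:=(\delta_x-\delta_t)\otimes\sigma .
\]
We have $\gamma\ge-\delta_{(x,y)}-\delta_{(t,a)}-\delta_{(t,b)}$, and each of the pairs $(x,y)$, $(t,a)$, $(t,b)$ has law $\pi$ under $\rho$. Hence $\pi'\ge0$. All five coordinates are $\rho$-integrable, so Fubini's theorem applies to functions of linear growth. Both marginals of $\gamma$ vanish, and so does $\int h(s)(z-s)\,\gamma(ds,dz)$ for every $h$. Therefore $\pi'\in\M$, and
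\[
\varepsilon\int C\,d\pi'-\varepsilon\int C\,d\pi=\frac13\int_B\varepsilon\,(G(x)-G(t))\,d\rho .
\]
If $\rho(B)>0$, the right-hand side is lexicographically positive. Indeed, the first coordinate of the integrand is non-negative, and if it vanishes a.e.\ on $B$, then the second is positive a.e.\ on $B$. This contradicts the choice of $\pi$.
\end{proof}

\begin{lemma}\label{tentlem}
Let $a<y<b$ and $b\ge0$. On $\R^+$, the function $G(s)$ is strictly increasing for $s\le-y$ and strictly decreasing for $s\ge-y$.
\end{lemma}

\begin{proof}
The first coordinate of $G$ is
\[
f(s)=(1-\lambda)|s+a|+\lambda|s+b|-|s+y| .
\]
It has slope $2\lambda>0$ on $[-b,-y]$ and slope $-2(1-\lambda)<0$ on $[-y,-a]$, and it vanishes on $[-a,\infty)$. These three intervals cover $\R^+$. On the last one the second coordinate decides. For $s\ge0$ it equals $\kappa e^{-s}$, where $\kappa>0$ because $\sqrt{1+z^2}$ is strictly convex.
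\end{proof}

For $x>0$ and $y\in\R$ we define a closed interval containing $x$ by
\[
J(x,y):=\begin{cases}
\text{the interval with endpoints $x$ and $-y$}&\text{if }\varepsilon=-1,\\
[x,\infty)&\text{if }\varepsilon=1,\ y\ge-x,\\
[0,x]&\text{if }\varepsilon=1,\ y<-x.
\end{cases}
\]
Starting at $x$, it runs towards the peak $-y$ of $G$ if $\varepsilon=-1$, and away from it if $\varepsilon=1$. So Lemma \ref{tentlem} gives, for $t\ge0$,
\begin{equation}\label{bad}
t\in J(x,y)\setminus\{x\},\ \ a<y<b,\ \ b\ge0\quad\Longrightarrow\quad(x,y,t,a,b)\in B.
\end{equation}

Let $l(t):=\inf\supp\pi_t$ and $u(t):=\sup\supp\pi_t$, which for the moment may be infinite. Then $l(t)\le t\le u(t)$. These functions are Borel, since $l(t)<p$ means $\pi_t((-\infty,p))>0$, and similarly for $u$. We say that $t$ \emph{straddles} $y$ if $l(t)<y<u(t)$.

\begin{lemma}\label{rulelem}
There is a Borel set $A\subseteq I$ with $\mu(A)=1$ such that the following holds for every $x\in A$ and $\pi_x$-a.e.\ $y$. If $J(x,y)\ne\{x\}$, then no $t\in A\cap J(x,y)$ straddles $y$.
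\end{lemma}

\begin{proof}
If $t\ge0$ straddles $y$, then $\pi_t$ charges $(-\infty,y)$. It also charges $(y,\infty)\cap\R^+$: for $y\ge0$ because $u(t)>y$, and for $y<0$ because its mean is $t$. Since $\mu(\{x\})=0$, Lemma \ref{exlem}, \eqref{bad} and Fubini's theorem now give a Borel set $A_0\subseteq I$ of full $\mu$-measure such that
\begin{equation}\label{null}
\mu\big(\{t\in J(x,y):t\text{ straddles }y\}\big)=0
\end{equation}
for every $x\in A_0$ and $\pi_x$-a.e.\ $y$.

It remains to pass from almost every $t$ to every $t$. For rationals $p<q$ let $E_{p,q}:=\{l<p\}\cap\{u>q\}$. The distribution function of $\mu|_{E_{p,q}}$ is continuous. Its level sets with more than one point are countably many intervals, each of them null for $\mu|_{E_{p,q}}$. So the points of $E_{p,q}$ in these intervals form a $\mu$-null Borel set $N_{p,q}$. Put $A:=A_0\setminus\bigcup_{p<q}N_{p,q}$.

Suppose that $J=J(x,y)$ has positive length and that some $t\in A\cap J$ straddles $y$. Choose rationals with $l(t)<p<y<q<u(t)$. Then $t\in E_{p,q}\setminus N_{p,q}$, so the distribution function is not constant on $J$, which means $\mu(E_{p,q}\cap J)>0$. Every point of $E_{p,q}$ straddles $y$. Hence \eqref{null} fails for this pair $(x,y)$.
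\end{proof}

\subsection{Layout of the Minimising Transport}

We use Lemma \ref{rulelem} twice. The choice $t=x$ gives the graphs, and the choice $y=u(x)$ gives the monotonicity.

\begin{proof}[Proof of Theorem \ref{mainthm} (Minimising Part)]
Let $\varepsilon=-1$ and $x\in A$. We have $J(x,y)=\{x\}$ only for $y=-x$. Taking $t=x$ in Lemma \ref{rulelem}, we see that $\pi_x$-a.e.\ $y\ne-x$ lies outside $(l(x),u(x))$. Thus $\pi_x$ is concentrated on $\{l(x),-x,u(x)\}$. Its support is finite, so $l(x)$ and $u(x)$ are finite and are atoms of $\pi_x$.

The lemma therefore applies to $y=u(x)$, for which $J(x,y)=[-u(x),x]$. No $t\in A$ with $t<x$ straddles $u(x)$. As $l(t)\le t<x\le u(x)$, this forces $u(t)\le u(x)$. So $u$ is non-decreasing on $A$.

Let $\underline T_l:=l$ on $A$ and $\underline T_l:=\mathrm{Id}$ elsewhere. With $\sup\emptyset=0$, let
\[
\underline T_u(x):=\sup\{u(t):t\in A,\ t\le x\}.
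\]
This function is non-decreasing and equals $u$ on $A$. It is finite on $I$, because every point of $I$ lies to the left of a point of $A$.
\end{proof}

\subsection{Layout of the Maximising Transport}

The same two choices settle the maximiser.

\begin{proof}[Proof of Theorem \ref{mainthm} (Maximising Part)]
Let $\varepsilon=1$ and $x\in A$. Since $x>0$, the interval $J(x,y)$ is never a single point. Taking $t=x$ in Lemma \ref{rulelem} shows that $\pi_x$ is concentrated on $\{l(x),u(x)\}$. As before, both values are finite and are atoms. Let $\bar T_l:=l$ and $\bar T_u:=u$ on $A$, and let both be the identity elsewhere.

For $y=u(x)$ we have $J(x,y)=[x,\infty)$. So no $t\in A$ with $t>x$ straddles $u(x)$, which is \eqref{mono}.

If $\nu(I)=0$, we remove a null set from $A$ so that $\pi_t(I)=0$ for all $t\in A$. Then $l(t)\le\inf I<u(x)$ for all $x,t\in A$, and \eqref{mono} shows that $u$ is non-increasing on $A$. The function $x\mapsto\sup\{u(t):t\in A,\ t\ge x\}$ is a non-increasing extension which is finite on $I$.
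\end{proof}

\begin{proof}[Proof of Corollary \ref{maincor}]
An optimiser exists by compactness. Split it into its restrictions to $\{x>0\}$ and $\{x<0\}$. Each non-zero part is a multiple of a martingale transport with continuous first marginal. Replace it by the same multiple of the optimiser which Theorem \ref{mainthm} provides for these marginals. For the second part, apply the map $(x,y)\mapsto(-x,-y)$ before and after doing so; it preserves the cost and the martingale property. The sum of the new parts lies in $\M$, and its cost is no worse than before.
\end{proof}

\begin{remark}
The choice $y=l(x)$ gives the shape of the maximiser's lower graph, as stated in \cite[Remark 4.15]{St14}. Let $\varepsilon=1$ and $x,t\in A$. Suppose that $l(x)<-x$ and $t<x$, or that $l(x)\ge-x$ and $t>x$. In both cases $t\in J(x,l(x))$ and $u(t)\ge t>l(x)$, so Lemma \ref{rulelem} yields $l(t)\ge l(x)$. Hence, on $A$, the function $\bar T_l$ is non-increasing where it lies below $-\mathrm{Id}$ and non-decreasing elsewhere.
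\end{remark}

\end{document}
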